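# The exact order of the Le Cam distance between a small-noise diffusion and its Poisson and Gaussian approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion $dY_t=f(Y_t)dt+\varepsilon dW_t$, started at zero, is observed until it reaches level one. Genon-Catalot, Larédo and Nussbaum proved that this experiment is asymptotically equivalent to a Poisson process and to Gaussian white noise when $f$ is Lipschitz and bounded below by a fixed positive constant. We let $f$ range over a Hölder ball on the real line of any order $\beta>0$ and fixed radius $K$, subject to $f\ge m$, where $0<m\le K/2$ may depend on $\varepsilon$. For small $\varepsilon$, all four deficiencies between the diffusion and its two approximations have exact order
$$1\wedge\Big(\varepsilon^{\frac{2\beta-1}{2\beta+1}}m^{-\frac{2\beta+3}{4\beta+2}}+\varepsilon m^{-3/4}\Big).$$
Equivalence therefore holds if and only if $\beta>1/2$ and $m\gg\varepsilon^{\min\{(4\beta-2)/(2\beta+3),\,4/3\}}$. For $\beta\le1$ we also determine exactly when the level crossing times are asymptotically sufficient.

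## 1. Introduction

Consider a growth equation perturbed by small noise,
$$dY_t=f(Y_t)\,dt+\varepsilon\,dW_t,\qquad Y_0=0,\tag{1.1}$$
where the drift $f$ is positive and unknown. The path is observed up to $T_1$, where $T_a$ is the first hitting time of level $a$. Genon-Catalot, Larédo and Nussbaum (2002), cited below as GLN, compared this experiment with the white noise model
$$dZ_x=\sqrt{f(x)}\,dx+\tfrac{\varepsilon}{2}\,dW_x,\qquad 0\le x\le1,\tag{1.2}$$
and with a Poisson process of intensity $\varepsilon^{-2}f$ on $[0,1]$. They proved that the Le Cam distances tend to zero on a Lipschitz ball of drifts bounded below by a fixed $m>0$. Their proof reduces the path to the crossing times of a grid of levels and then applies the regression theory of Grama and Nussbaum (1998).

That theorem gives no rate for either approximation and no converse, and it excludes small drifts. Other equivalence results for diffusions concern Euler schemes (Milstein and Nussbaum (1998), Genon-Catalot and Larédo (2014), Mariucci (2014)) or ergodic processes (Dalalyan and Reiß (2006)). We know of no lower bound on the distance from (1.1) to either approximation.

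More is known for independent observations. Nussbaum (1996) proved the equivalence of density estimation and white noise for smoothness $\beta>1/2$. Brown and Zhang (1998) showed that it fails at $\beta=1/2$, and Brown, Carter, Low and Zhang (2004) constructed explicit kernels. The closest quantitative work is that of Ray and Schmidt-Hieber (2018, 2019). For $1/2<\beta\le1$, and under conditions on the parameter set, they showed that the squared distance between the Poisson and Gaussian models with sample size $n$ has order
$$1\wedge n^{\frac{1-2\beta}{2\beta+1}}\sup_f\int_0^1f^{-\frac{2\beta+3}{2\beta+1}}.\tag{1.3}$$
Their lower bound covers every $\beta$, on classes of functions that are flat where they are small. Their upper bound needs $\beta\le1$.

Theorem 1 determines the order of the deficiencies between the diffusion and each approximation. It holds for every $\beta>0$, uniformly in $m$, without a flatness condition and without logarithmic losses. On the class of GLN the order is $\varepsilon^{1/3}$.

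The rate has two terms. The first corresponds to (1.3) at $f\equiv m$. The second comes from a single bottleneck, where the drift behaves like $m+(x-x_0)^2$, and it decides equivalence when $\beta>9/2$. The resulting threshold $m\asymp\varepsilon^{4/3}$ is the usual scale of a noisy saddle-node passage (cf. Giacomin and Merle (2013)).

Theorem 2 concerns the reduction to crossing times. For $\beta\le1$ it gives necessary and sufficient conditions. It shows in particular that the mesh condition of GLN cannot be weakened, and that crossing times remain sufficient for drifts too small to admit either approximation.

The upper bound develops the space discretization of GLN. It uses the likelihood coupling and sample splitting of Nussbaum (1996) and the dyadic scheme of Komlós, Major and Tusnády (1975). The lower bound rests on the fact that the scores of the diffusion, the white noise and the Poisson process have skewness in the ratio $-3:0:1$. We accumulate this discrepancy over many intervals, as Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018) did for independent data. At a bottleneck the reduction to independent data is not accurate enough, and we work with the diffusion itself.

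Section 2 states the results. Sections 3 and 4 replace the diffusion by an inverse Gaussian process. Sections 5 and 6 prove the upper and lower bounds of Theorem 1, and Section 7 proves Theorem 2.

## 2. Notation and main results

### 2.1. The experiments

Fix $\beta,K>0$ and put
$$d=\lceil\beta\rceil-1,\qquad \alpha=\beta\wedge1,\qquad n=\varepsilon^{-2}.$$
The number $n$ need not be an integer. For $0<m\le K/2$, let $\mathcal F$ be the set of $f\in C^d(\mathbb R)$ with
$$f\ge m,\qquad \max_{0\le i\le d}|f^{(i)}(0)|\le K,\qquad |f^{(d)}(x)-f^{(d)}(y)|\le K|x-y|^{\beta-d}\quad(x,y\in\mathbb R).$$
For $\beta=1$ this is the class of GLN.

Since $f\ge m$ and $f$ is locally bounded, (1.1) has a weak solution up to $T_1$, unique in law, and $T_1<\infty$ almost surely. Let $P_f$ be the law of the stopped path. The following experiments are all indexed by $\mathcal F$:

- $\mathcal E_0$ is the diffusion experiment $(P_f)$;
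- $\mathcal E_1$ is the white noise model (1.2);
- $\mathcal E_2$ is the Poisson process with intensity $nf$ on $[0,1]$;
- $\mathcal R$ consists of observing $(T_a)_{0\le a\le1}$ under $P_f$, or equivalently the running maximum $Y^*_t=\max_{s\le t}Y_s$;
- $\mathcal R_k$ consists of observing $(T_{i/k})_{1\le i\le k}$ under $P_f$.

Positive constants $c,C,\varepsilon_0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\beta$ and $K$ unless stated otherwise. We always assume $\varepsilon\le\varepsilon_0$.

### 2.2. Results

Write $\delta$ for the deficiency and $\Delta$ for the Le Cam distance, and set
$$\rho_1=\varepsilon^{\frac{2\beta-1}{2\beta+1}}m^{-\frac{2\beta+3}{4\beta+2}},\qquad \rho_2=\varepsilon m^{-3/4},\qquad \rho=\rho_1+\rho_2 .$$

**Theorem 1.** *For all $\beta,K>0$ there are $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $0<m\le K/2$ and $j=1,2$,*
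$$c\,(1\wedge\rho)\le\min\{\delta(\mathcal E_0,\mathcal E_j),\delta(\mathcal E_j,\mathcal E_0)\}\le\Delta(\mathcal E_0,\mathcal E_j)\le C\,(1\wedge\rho).$$

The condition $\rho\to0$ can be rewritten as follows.

**Corollary 1.** *Let $\varepsilon\to0$ and $m=m_\varepsilon\in(0,K/2]$. For $j=1,2$, we have $\Delta(\mathcal E_0,\mathcal E_j)\to0$ if and only if*
$$\beta>\tfrac12\quad\text{and}\quad m\,\varepsilon^{-\min\{(4\beta-2)/(2\beta+3),\,4/3\}}\to\infty.\tag{2.1}$$

For probability densities in a fixed Hölder ball of order $\alpha$, the squared distance between an i.i.d. sample of size $n$ and the Poisson process is $O(n^{-\alpha/(\alpha+1)}\log^2n)$ (Ray and Schmidt-Hieber (2018), Theorem 1). This gives a further consequence.

**Corollary 2.** *Let $n=\varepsilon^{-2}$ run through the integers and assume (2.1). On the set of $f\in\mathcal F$ with $\int_0^1f=1$, the diffusion experiment is asymptotically equivalent to $n$ i.i.d. observations with density $f$ on $[0,1]$.*

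The crossing times are governed by a different quantity:
$$\sigma=\begin{cases}\varepsilon^{2\beta-1}m^{-\beta-1/2},&\beta\le1,\\ \varepsilon\, m^{-1/2-1/(\beta\wedge4)},&\beta>1.\end{cases}$$

**Theorem 2.** *Let $0<m\le K/2$.*

*(i) For every $\beta>0$, $\varepsilon\le\varepsilon_0$ and $k\ge1$,*
$$\delta(\mathcal R,\mathcal E_0)\le C\sigma,\qquad \delta(\mathcal R_k,\mathcal E_0)\le C\big(\sigma+(\varepsilon\sqrt m\,k^{\alpha})^{-1}\big).$$

*(ii) Let $\beta\le1$ and $\varepsilon\to0$, with $m$ and $k$ depending on $\varepsilon$. Then $\delta(\mathcal R,\mathcal E_0)\to0$ if and only if $\sigma\to0$. Moreover, $\delta(\mathcal R_k,\mathcal E_0)\to0$ if and only if $\sigma\to0$ and $\varepsilon\sqrt m\,k^\beta\to\infty$.*

**Remark 1.** For Lipschitz drifts, the running maximum is asymptotically sufficient exactly when $m\gg\varepsilon^{2/3}$. The Gaussian and Poisson approximations hold exactly when $m\gg\varepsilon^{2/5}$. For $\beta>1$ we do not claim that the bounds in Theorem 2(i) are sharp.

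### 2.3. Facts about deficiency

Let $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For experiments $\mathcal E=(P_f)$ and $\mathcal G=(Q_f)$,
$$\delta(\mathcal E,\mathcal G)=\inf_{\mathsf M}\sup_f\|\mathsf MP_f-Q_f\|,$$
where $\mathsf M$ ranges over Markov kernels. The distance $\Delta$ is the larger of the two deficiencies.

We use the following standard facts (Le Cam (1986)). Deficiency satisfies the triangle inequality, is unchanged by passing to a sufficient statistic, and can only decrease when the parameter set is restricted. For losses in $[0,1]$, a Bayes risk in $\mathcal E$ exceeds the corresponding risk in $\mathcal G$ by at most $\delta(\mathcal E,\mathcal G)$. Also,
$$\delta(\mathcal E,\mathcal G)\ge\tfrac12\big(\|Q_f-Q_g\|-\|P_f-P_g\|\big).\tag{2.2}$$
The squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products, and $\frac12H^2\le\|P-Q\|\le H$.

## 3. An accompanying inverse Gaussian experiment

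Let $P_0$ be the law of $\varepsilon W$ stopped at $T_1$, and define the random measure $X(da)=n\,dT_a$ on $[0,1]$. Under $P_0$, the process $(T_a)$ is a stable subordinator, so $\mathbb E\exp(-\int\lambda\,dX)=\exp(-n\int\sqrt{2\lambda})$ for $\lambda\ge0$. Hence, for positive piecewise continuous $f$,
$$\frac{d\bar P_f}{dP_0}=\exp\Big(n\int_0^1f-\frac12\int_0^1f^2\,dX\Big)\tag{3.1}$$
defines a probability measure. The statistic $X$ is sufficient for $(\bar P_f)$. Under $\bar P_f$ it has independent increments and satisfies, with $\nu=n$,
$$\mathbb E\exp\Big(-\int\lambda\,dX\Big)=\exp\Big(-\nu\int\big(\sqrt{f^2+2\lambda}-f\big)\Big).\tag{3.2}$$
We write $\mathcal E_3$ for the experiment $(\bar P_f)_{f\in\mathcal F}$.

For $\nu>0$, define an *observation $X$ of type $j$ and size $\nu$*, with law $Q^j_f$, as follows:

- type 1: $dX=2\nu\sqrt f\,dx+\sqrt\nu\,dW$;
- type 2: a Poisson process with intensity $\nu f$;
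- type 3: the inverse Gaussian random measure (3.2).

At size $n$ these experiments are equivalent to $\mathcal E_1,\mathcal E_2,\mathcal E_3$. The log-likelihood ratios of $f$ against $p$ are, respectively,
$$2\!\int\!(\sqrt f-\sqrt p)\,dX-2\nu\!\int\!(f-p),\qquad \int\!\log\frac fp\,dX-\nu\!\int\!(f-p),\qquad \nu\!\int\!(f-p)-\frac12\!\int\!(f^2-p^2)\,dX.\tag{3.3}$$
In each type, restrictions to disjoint intervals are independent. The sum of independent observations of one type is sufficient, and it has the same type with the sizes added.

Let $f=g(1+h)$ and $z=\frac12+iu$ with $u$ real, so that $z(1-z)=|z|^2$. From (3.2) and (3.3), the Hellinger transforms are
$$\mathcal H_j(z)=\int(dQ^j_f)^z(dQ^j_g)^{1-z}=\exp\Big(\nu\int g\,\omega_j(h)\Big),\tag{3.4}$$
where
$$\omega_1=-2|z|^2(\sqrt{1+h}-1)^2,\qquad \omega_2=(1+h)^z-1-zh,\qquad \omega_3=1+zh-\sqrt{1-z+z(1+h)^2}.$$
Now use
$$\sqrt{\frac{f^2+g^2}2}-\frac{f+g}2=\frac{(f-g)^2/4}{\sqrt{(f^2+g^2)/2}+(f+g)/2}.$$
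This gives, with $f,g\ge m$ in the second inequality,
$$\mathcal H_j(\tfrac12)\le\exp\Big(-\frac\nu8\int(\sqrt f-\sqrt g)^2\Big),\qquad H^2(\bar P_f,\bar P_g)\le\frac n{4m}\int_0^1(f-g)^2.\tag{3.5}$$

## 4. The distance to the accompanying experiment

For differentiable $f$ and an interval $I$, put $\Lambda_f(I)=n^{-1}\int_If'^2/f^3$.

**Lemma 1.** *For $f\in\mathcal F$, the Kullback–Leibler divergence is*
$$\mathrm{KL}(P_f,\bar P_f)=n^2\int_0^1\!\int_{-\infty}^a(f(a)-f(y))^2e^{-2n\int_y^af}\,dy\,da.\tag{4.1}$$
*Suppose $f\in C^1$, $-\infty\le y_0\le0$ and $\Lambda_f((y_0,1))\le1$. Then the contribution of $\{y>y_0\}$ to (4.1) is at most $C\Lambda_f((y_0,1))$.*

*Proof.* We have $\int_0^{T_1}f(Y^*)\,dY=\int_0^1f$. This is immediate for step functions and follows for continuous $f$ by uniform approximation. Also $n\int_0^{T_1}f(Y^*)^2dt=\int f^2dX$. Thus (3.1) is the Girsanov density for the drift $f(Y^*_t)$, and
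$$\mathrm{KL}(P_f,\bar P_f)=\frac n2\,\mathbb E_f\int_0^{T_1}(f(Y_t)-f(Y_t^*))^2dt$$
whenever the right side is finite.

The Green function formula for scalar diffusions (Karlin and Taylor (1981), Chapter 15) gives, for $\phi\ge0$,
$$\mathbb E_f\int_0^{T_a}\phi(Y_t)\,dt=2n\int_0^a\!\int_{-\infty}^{x}\phi(y)e^{-2n\int_y^{x}f}\,dy\,dx.\tag{4.2}$$
Since $\{Y_t^*<a\}=\{t<T_a\}$, the expected occupation density of $(Y^*,Y)$ is $2ne^{-2n\int_y^af}$ on $\{0<a<1,\ y<a\}$. This proves (4.1). The integral is finite because $f$ grows at most polynomially.

For the second claim, use the coordinate $s=n\int_0^xf$ and put $v(s)=\log f(x)$. Then $\int v'^2ds=\Lambda_f((y_0,1))$ over the relevant range. With $r$ denoting the difference of the two coordinates, the contribution equals
$$\iint4\sinh^2\Big(\frac{v(s)-v(s-r)}2\Big)e^{-2r}\,ds\,dr .$$
We have $|v(s)-v(s-r)|^2\le r\int_{s-r}^sv'^2\le r$ and $4\sinh^2(x/2)\le x^2e^{|x|}$. The contribution is therefore at most $\Lambda_f((y_0,1))\int_0^\infty r^2e^{\sqrt r-2r}dr$. ∎

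The next lemma takes the place of a flatness assumption. It is in the spirit of the higher order Glaeser inequalities of Ghisi and Gobbino (2013).

**Lemma 2.** *If $\beta>1$ and $f\in\mathcal F$, then $\Lambda_f([-1,1])\le C\sigma^2$.*

*Proof.* We must show that $\int_{-1}^1f'^2/f^3\le Cm^{-1-2/(\beta\wedge4)}$.

Suppose $\phi>0$ has bounded $C^\gamma$ norm on the unit neighbourhood of $x$, with $1<\gamma\le2$. Taylor's formula at $x\pm r$ gives $|\phi'(x)|\le\phi(x)/r+Cr^{\gamma-1}$ for $r\le1$. Taking $r=c\phi(x)^{1/\gamma}$ yields Glaeser's inequality $|\phi'(x)|\le C\phi(x)^{1-1/\gamma}$. With $\gamma=\beta$, this proves the lemma for $\beta\le2$.

Let $\beta>2$. For $J=[x_J,x_J+|J|]$ put $\phi_J(y)=|J|^{-\beta}f(x_J+|J|y)$. Start from $[-1,0]$ and $[0,1]$, and halve an interval as long as $\max_{i\le d}|\phi_J^{(i)}(0)|<e+K$. Since $\phi_J(0)\ge m|J|^{-\beta}$, the procedure stops, and all final intervals satisfy $|J|\ge cm^{1/\beta}$.

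Fix a final interval and write $\phi=\phi_J$. Its $C^\beta$ norm on $[-1,2]$ is at most $C$. This follows from the halving rule for its parent, or from the definition of $\mathcal F$ if it has no parent. Hence $|\phi'|\le C\sqrt\phi$ on $[0,1]$.

Taylor expansion from $y$ back to $0$ shows that $\max_{i\le d}|\phi^{(i)}(y)|\ge1$ for every $y\in[0,1]$. By equicontinuity, $[0,1]$ splits into at most $C$ intervals, on each of which some $|\phi^{(i)}|$ stays above $1/2$. If $i=0$, then $|\phi'|\le C\phi$ on that interval. If $i\ge1$, Rolle's theorem shows that $\phi$ has at most $d$ monotone pieces there. Consequently
$$\int_0^1\frac{\phi'^2}{\phi^3}\le C\int_0^1\frac{|\phi'|}{\phi^{5/2}}\le C(\min_{[0,1]}\phi)^{-3/2}\le C|J|^{3\beta/2}m^{-3/2}.$$
Rescaling gives $\int_Jf'^2/f^3\le C|J|^{\beta/2-1}m^{-3/2}$. Finally, $\sum_J|J|^{\beta/2-1}$ is at most $2$ if $\beta\ge4$, and at most $Cm^{1/2-2/\beta}$ if $\beta<4$. ∎

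**Proposition 1.** *We have $\Delta(\mathcal E_0,\mathcal E_3)\le\sup_{f\in\mathcal F}\|P_f-\bar P_f\|\le C\sigma$.*

*Proof.* By Pinsker's inequality it suffices to bound (4.1) by $C\sigma^2$ when $\sigma$ is small. For $\beta\le1$, (4.1) is at most $K^2n^2\int_0^\infty r^{2\beta}e^{-2nmr}dr=C\sigma^2$.

For $\beta>1$, Lemmas 1 and 2 bound the contribution of $y>-1$. The condition $\sigma\le1$ implies $nm\ge n^{1/3}$. The rest of the integral is then at most $Cn^2e^{-nm}\le C/n\le C\sigma^2$. ∎

## 5. The Gaussian and Poisson approximations

Set
$$b=(m/n)^{1/(2\beta+1)},\qquad N=nmb,\qquad\text{so that}\qquad \rho_1^2=\frac1{Nb},\qquad b^\beta=\frac m{\sqrt N}.\tag{5.1}$$
We have $b\le1$ when $\varepsilon_0$ is small.

The upper bound is trivial when $\rho$ is bounded below, which is the case for $\beta\le1/2$. In this section we therefore assume $\beta>1/2$ and $\rho\le c_0$, where the small constant $c_0\le1$ is chosen last. Then $N\ge1$ and
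$$\sigma\le\rho.\tag{5.2}$$
Indeed, $\sigma^2=N^{-2\beta}/b$ for $\beta\le1$. For $1<\beta\le4$, we have $\sigma^2=(nm^{1+2/\beta})^{-1}\le(nmb^2)^{-1}$. For $\beta\ge4$, we have $\sigma=\rho_2$.

### 5.1. Comparison on one interval

Let $p>0$ be a known continuous function on an interval $B$, and write $f=p(1+h)$. Use the coordinate $s=\nu\int_{\inf B}^xp$, which ranges over $[0,S]$ with $S=\nu\int_Bp$. In this coordinate, transform the observation on $B$ invertibly into
$$dU^1=\sqrt p\,(dX-2\nu\sqrt p\,dx),\qquad dU^2=dX-ds,\qquad dU^3=ds-p^2dX,$$
according to its type.

Under $Q^j_p$, the process $U^j$ is a centred Lévy process with unit variance whose law does not depend on $p$. Specifically, $U^1$ is Brownian motion, $U^2_s+s$ is a unit Poisson process, and $s-U^3_s$ is the subordinator with Laplace exponent $\sqrt{1+2\lambda}-1$.

By (3.3), the likelihood ratio $\mathcal L_j=dQ_f^j/dQ_p^j$ satisfies
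$$\log\mathcal L_j=\int\theta_j(h)\,dU^j-\int\chi_j(h)\,ds,\tag{5.3}$$
where
$$\theta_1=2(\sqrt{1+h}-1),\quad\theta_2=\log(1+h),\quad\theta_3=h+\tfrac{h^2}2,\qquad \chi_1=\tfrac{\theta_1^2}2,\quad\chi_2=h-\theta_2,\quad\chi_3=\tfrac{h^2}2 .$$
For $|h|\le1/8$ we have $\theta_j=h+O(h^2)$ and $0\le\chi_j=h^2/2+O(|h|^3)$. The Laplace transform of $U^j$ gives
$$\mathbb E_p\mathcal L_j^2\le\exp\Big(C\int h^2ds\Big)\qquad\text{if }\sup|h|\le\tfrac18.\tag{5.4}$$
Write $|h|_S=\sup|h|+S^\alpha[h]_\alpha$, where $[h]_\alpha$ is the Hölder seminorm in the coordinate $s$.

**Lemma 3.** *For $S\ge1$ and $j=2,3$, there is a coupling of $U^j$ and $U^1$ such that, for every $\alpha$-Hölder $h$,*
$$\Big\|\int_0^Sh\,d(U^j-U^1)\Big\|_{L^4}\le C|h|_S .$$

*Proof.* Let $V$ be the Poisson or inverse Gaussian subordinator described above. By the symmetry of Brownian motion, it suffices to couple $V_s-s$ with a Brownian motion $W$. Choose an integer $q$ with $2^q\ge S$, and work on $J_0=[0,2^qS]$. Draw the increment $V(J_0)$ independently of $W$.

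For a dyadic subinterval $J$ of $J_0$ with length $\ell$ and halves $J',J''$, put $G_J=(W(J')-W(J''))/\sqrt\ell$. These variables are independent and standard normal. Proceeding through the generations, set
$$V(J')-V(J'')=\Psi_\ell(V(J),G_J).$$
Here $\Psi_\ell(v,\cdot)$ is the increasing map that sends the standard normal law to the conditional law of this difference given $V(J)=v$. It is odd almost everywhere. The construction produces the correct law of $V$.

In the Poisson case the conditional law is a centred symmetric binomial law. Tusnády's inequality (Bretagnolle and Massart (1989)) states that $|\Psi_\ell(v,G)-\sqrt v\,G|\le2+G^2/4$.

In the inverse Gaussian case, an increment over length $\ell$ has density proportional to $x^{-3/2}\exp(-\ell^2/(2x)-x/2)$. Hence $y=(V(J')-V(J''))/v$ has conditional density proportional to
$$(1-y^2)^{-3/2}\exp\Big(-\frac{\ell^2}{2v(1-y^2)}\Big).$$
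It follows that $\ell y/\sqrt{v(1-y^2)}$ is standard normal, a fact noted by Hoyle, Hughston and Macrina (2010). Thus $\Psi_\ell(v,G)=v^{3/2}G/\sqrt{\ell^2+vG^2}$. With $w=v/\ell$,
$$|\Psi_\ell(v,G)-\sqrt\ell\,G|\le\sqrt\ell\,|w^{3/2}-1|\,|G|+\frac{w^{5/2}|G|^3}{2\sqrt\ell}.$$

Put $R_s=V_s-s-W_s$ and $\xi_J=R(J')-R(J'')$. For $\ell\ge1$, each moment of $w=V(J)/\ell$ and of $\sqrt\ell(w-1)$ is bounded, since the cumulants of $V(J)$ are proportional to $\ell$. In both cases we obtain $\|\xi_J\|_4\le C$. For $\ell<1$ the same bound follows by estimating the increments separately.

Given the earlier generations, the $\xi_J$ of one generation are independent and symmetric. For sums over one generation, therefore,
$$\Big\|\sum c_J\xi_J\Big\|_4\le C\Big(\sum c_J^2\Big)^{1/2}.$$
Moreover, $R_S=2^{-q}R(J_0)+\sum_{i=1}^q2^{-i}\xi_{[0,2^iS]}$, so $\|R_S\|_4\le C$.

Now expand $h$ in the Haar system on $[0,S]$. The constant term contributes at most $C\sup|h|$ to the $L^4$ norm. Generation $i$ contributes $\sum c_J\xi_J$, with $2^i$ coefficients bounded by $2^{-i\alpha}|h|_S$. The series $\sum_i2^{i(1/2-\alpha)}$ converges because $\alpha>1/2$. ∎

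Call $(j,j')$ an *admissible pair* if $j\ne j'$ and one of the two types is 1.

**Lemma 4.** *Let $S\ge1$ and let $(j,j')$ be admissible. There is a kernel $\mathsf M$, depending on $p,B,\nu$ but not on $f$, such that with $A=|h|_S$,*
$$H^2(\mathsf MQ^j_f,Q^{j'}_f)\le CA^2e^{CSA^2}.$$

*Proof.* Let $\mathsf M$ be the conditional law of $U^{j'}$ given $U^j$ in the coupling $\mathbb P$ of Lemma 3. The bound is trivial for $A>1/8$, so assume $A\le1/8$.

The measures $\mathsf MQ_f^j$ and $Q_f^{j'}$ are the images under $U^{j'}$ of $\mathcal L_j\,d\mathbb P$ and $\mathcal L_{j'}\,d\mathbb P$. Hence
$$H^2\le\mathbb E\big(\sqrt{\mathcal L_j}-\sqrt{\mathcal L_{j'}}\big)^2\le\tfrac14\|\mathcal L_j+\mathcal L_{j'}\|_2\,\|\log\mathcal L_j-\log\mathcal L_{j'}\|_4^2 .$$
For bounded $\phi$ we have $\|\int\phi\,dU^j\|_4\le C\sqrt S\sup|\phi|$. By (5.3) and Lemma 3, the last norm in the display is thus at most $C(A+\sqrt SA^2+SA^3)\le CA(1+SA^2)$. Now apply (5.4). ∎

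### 5.2. Estimation on a block

Divide $[0,1]$ into $\lceil1/b\rceil$ equal *blocks* $I$, so that $b/2\le|I|\le b$. For $f\in\mathcal F$, define $N_I=N_I(f)$ by
$$\frac1{N_I}=\frac1{nm|I|}+\Lambda_f(I),$$
omitting the last term if $\beta\le1$. Lemma 2, (5.1) and (5.2) give
$$\sum_I\frac1{N_I}\le C\rho^2.\tag{5.5}$$
We may therefore assume that every $N_I$ is as large as needed, by decreasing $c_0$. Note that $N_I\le N$.

Since $n\int_If\ge N_I$, we can cut $I$ into intervals $B$ with $N_I/2\le n\int_Bf\le N_I$. On each of them
$$\sup_Bf\le3\inf_Bf.\tag{5.6}$$
For $\beta>1$ this follows from $(\int_B|f'|/f)^2\le\Lambda_f(I)\cdot n\int_Bf\le1$. For $\beta\le1$ it follows from $Kb^\beta=Km/\sqrt N\le m$.

Let $p_f$ be the Taylor polynomial of degree $d$ of $f$ at the left endpoint of $I$. In the original coordinate on $I$,
$$\sup|f-p_f|\le Kb^\beta,\qquad [f-p_f]_\alpha\le Kb^{\beta-\alpha}.\tag{5.7}$$
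Define
$$\|q\|_f^2=n\int_I\frac{q^2}f,\qquad D(p,p')^2=n\int_I(\sqrt p-\sqrt{p'})^2 .$$
Then $D(f,p_f)\le\|f-p_f\|_f\le K$.

Let $\mathcal P$ be the set of polynomials of degree at most $d$ with values in $[m/2,5K]$ on $I$. It contains $p_f$. Every polynomial $q$ of degree at most $d$ satisfies $\sup_Bq^2\le C|B|^{-1}\int_Bq^2$. Applying this to $p-p_f$ on the intervals in (5.6) gives
$$\sup_I|p/f-1|\le CN_I^{-1/2}(1+\|p-f\|_f),\qquad p\in\mathcal P.\tag{5.8}$$
Also $\|p-f\|_f^2\le D(p,f)^2(4+2\sup_I|p/f-1|)$. Together with (5.8), this yields
$$\|p-f\|_f\le C\big(D(p,f)+N_I^{-1/2}D(p,f)^2\big).\tag{5.9}$$

Fix a maximal subset $\mathcal N$ of $\mathcal P$ whose points are at mutual $D$-distance at least 1. It is finite and does not depend on $f$. The next lemma is an instance of the net method of Le Cam and Birgé (cf. Birgé (1983)).

**Lemma 5.** *Let $\hat p$ maximize the likelihood over $\mathcal N$, based on an observation on $I$ of any of the three types and of size $\nu\in[n/3,n]$. Then*
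$$\mathbb E_f\exp\big(D(\hat p,f)^2/200\big)\le C.$$

*Proof.* We first count the points of $\mathcal N$ within $D$-distance $r\ge1$ of $f$. By (5.9) they satisfy $\|p-f\|_f\le Cr^2$.

Let $p\ne p'$ be two such points, and let $E=\{p<f/4\}$. Then $n\int_Ef\le4r^2$, so
$$1\le D(p,p')^2\le n\int_{I\setminus E}\frac{(p-p')^2}p+n\int_E|p-p'|\le4\|p-p'\|_f^2+2r\|p-p'\|_f .$$
Thus $\|p-p'\|_f\ge1/(4r)$. By a volume comparison, there are at most $(Cr^3)^{d+1}$ such points.

Choose $p^*\in\mathcal N$ with $D(p^*,p_f)\le1$, so that $D(p^*,f)\le1+K$. By (5.8), (5.9) and (5.4), the second moment of $dQ_f^j/dQ_{p^*}^j$ under $Q^j_{p^*}$ is at most $C$. The Cauchy–Schwarz inequality and (3.5) now give
$$Q_f^j(\hat p=p)\le C\,Q^j_{p^*}\Big(\frac{dQ^j_p}{dQ^j_{p^*}}\ge1\Big)^{1/2}\le Ce^{-D(p,p^*)^2/48}\le Ce^{-D(p,f)^2/96}.$$
Summing over $\mathcal N$ with the counting bound completes the proof. ∎

### 5.3. The global kernel

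**Lemma 6.** *There is an integer $L\ge3$, depending only on $\beta$ and $K$, with the following property when $c_0$ is small. For each admissible pair $(j,j')$ and each $p\in\mathcal N$, there is a kernel $\mathsf M_p$ between observations of size $\nu=n/L$ on $I$ such that*
$$H^2(\mathsf M_pQ_f^j,Q_f^{j'})\le\frac C{N_I}\exp\big(D(p,f)^2/200\big)\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Consider the finite partitions of $I$ into intervals $B$ with $\sup_Bp\le9\inf_Bp$. Choose one for which $\min_B\int_Bp$ is at least half of its supremum over such partitions. This choice depends only on $p$. Let $\mathsf M_p$ be the product of the kernels of Lemma 4 over its intervals. If some $S_B=\nu\int_Bp$ is below 1, use any kernel.

Write $D=D(p,f)$. By (5.8) and (5.9), there is a constant $c_1\in(0,1]$ such that $D^2\le c_1N_I$ implies $|p/f-1|\le1/2$ on $I$. If $D^2>c_1N_I$, the asserted bound follows from $H^2\le2$. Assume therefore that $D^2\le c_1N_I$.

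The partition in (5.6) is then among those considered for $p$, and its intervals satisfy $n\int_Bp\ge N_I/4$. Hence the chosen partition satisfies $S_B\ge N_I/(8L)$. This is at least 1 if $c_0$ is small enough in terms of $L$.

On an interval $B$ of the chosen partition, write $h=(q+f-p_f)/p$ with $q=p_f-p$. The map $x\mapsto s/S_B$ has derivative between $1/(9|B|)$ and $9/|B|$. Also $|B|\sup_B|q'|\le C\sup_B|q|$, and likewise for $p$. With (5.7), these facts show that $A_B=|h|_{S_B}$ satisfies
$$A_B\le C\,\frac{\sup_B|q|+b^\beta}{\inf_Bp},\qquad S_BA_B^2\le\frac CL\Big(n\int_B\frac{q^2}p+\frac{|B|}b\Big).$$
Summing and using (5.9), we obtain $\sum_BS_BA_B^2\le C(1+D^2)/L$. Lemma 4 then gives
$$H^2(\mathsf M_pQ_f^j,Q_f^{j'})\le\frac C{N_I}(1+D^2)\,e^{C(1+D^2)/L}.$$
The constants here do not depend on $L$. Choose $L$ so that $C/L\le1/400$ in the exponent, and then choose $c_0$. ∎

**Proof of the upper bound in Theorem 1.** Let $(j,j')$ be admissible. An observation of size $n$ is equivalent to $L$ independent observations of size $n/L$. We convert these from type $j$ to type $j'$ one at a time.

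Consider an experiment consisting of $L$ independent pieces of these two types, and set aside one piece of type $j$. At least $L/3$ of the other pieces have a common type. From their sum, compute the estimator $\hat p_I$ of Lemma 5 on every block. Apply $\bigotimes_I\mathsf M_{\hat p_I}$ to the piece set aside, and keep the other pieces.

Compare the result with the experiment in which that piece has type $j'$. Conditioning on the other pieces, and using Lemmas 5 and 6 and (5.5), the squared Hellinger distance is at most
$$\sum_I\frac C{N_I}\,\mathbb E_f\exp\big(D(\hat p_I,f)^2/200\big)\le C\rho^2 .$$
After $L$ steps, the triangle inequality gives $\delta(\mathcal E_j,\mathcal E_{j'})\le C\rho$. Thus $\Delta(\mathcal E_1,\mathcal E_2)$ and $\Delta(\mathcal E_1,\mathcal E_3)$ are at most $C\rho$. Proposition 1 and (5.2) finish the proof. ∎

## 6. Lower bounds

We now allow every $\beta>0$, and keep the notation (5.1).

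### 6.1. A two-point problem and its products

Consider two hypotheses $f$ and $g$, with prior odds $e^\lambda$ in favour of $f$. The task is to estimate the indicator of $f$ by a number in $[0,1]$, under squared loss. If $x$ and $y$ are the two likelihoods multiplied by their prior weights, the Bayes risk is $\int xy/(x+y)$.

With $z=\frac12+iu$, the Fourier transform of the hyperbolic secant gives
$$\frac{xy}{x+y}=\frac12\int_{\mathbb R}x^zy^{1-z}\frac{du}{\cosh\pi u}.$$
An experiment with Hellinger transform $\mathcal H$ therefore has Bayes risk
$$r(\lambda)=\frac1{4\cosh(\lambda/2)}\int_{\mathbb R}e^{i\lambda u}\,\mathcal H(\tfrac12+iu)\,\frac{du}{\cosh\pi u}.\tag{6.1}$$

**Lemma 7.** *On an interval, let $f=g(1+h)$ with $h\ge0$ and $n\int gh^2=1$. Put $\eta=\sup h$ and $\kappa=n\int gh^3$, and assume $\eta\le1$. For any ordered pair of distinct types $j,j'$ there is a $\lambda$ such that the risks at size $n$ satisfy*
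$$r_j(\lambda)-r_{j'}(\lambda)\ge c\kappa-C\eta^2 .$$

*Proof.* Put $\zeta=1-z+z(1+h)^2$. For $h\ge0$ we have $|\zeta|\ge\operatorname{Re}\zeta\ge1$, and differentiation gives
$$\omega_3''(h)=-|z|^2\zeta^{-3/2}.\tag{6.2}$$
Taylor's formula shows that, uniformly in $u$ and $0\le h\le1$,
$$\omega_j(h)=-\frac{|z|^2}2\Big(h^2+\big(-\tfrac12+i\gamma_ju\big)h^3\Big)+O(|z|^4h^4),\qquad(\gamma_1,\gamma_2,\gamma_3)=(0,\tfrac13,-1).$$
Since $\kappa\le\eta$ and $n\int gh^4\le\eta^2$, (3.4) yields
$$\mathcal H_j(z)=e^{-|z|^2/2}\Big(1+\frac{|z|^2}2\big(\tfrac12-i\gamma_ju\big)\kappa\Big)+O(|z|^6\eta^2).$$
For $|z|^3\eta\le1$ this follows by expanding the exponential. Otherwise it holds because $\mathcal H_j$ and the main term are both bounded.

Inserting this in (6.1) gives $r_j-r_{j'}=(\gamma_j-\gamma_{j'})\kappa\,G(\lambda)+O(\eta^2)$, where
$$G(\lambda)=\frac1{8\cosh(\lambda/2)}\int_{\mathbb R}u\sin(\lambda u)\,|z|^2e^{-|z|^2/2}\frac{du}{\cosh\pi u}.$$
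The function $G$ is odd and $G'(0)>0$. Fix $\lambda_0$ with $G(\lambda_0)>0$, and take $\lambda=\pm\lambda_0$ according to the sign of $\gamma_j-\gamma_{j'}$. ∎

**Lemma 8.** *Suppose two binary experiments $\mathcal A,\mathcal B$ have Bayes risks $r_{\mathcal A}\ge r_{\mathcal B}+\tau$ in the problem above, where $0<\tau\le k^{-1/2}$. Then their $k$-fold products, indexed by $\{0,1\}^k$, satisfy $\delta(\mathcal A^k,\mathcal B^k)\ge\frac3{20}\sqrt k\,\tau$.*

*Proof.* Use the product prior. For a parameter $\theta\in\{0,1\}^k$ and an action $a\in[0,1]^k$, let the loss be the probability that a sum of independent Bernoulli variables with means $(\theta_i-a_i)^2$ exceeds an integer $s$.

Given the data, these Bernoulli variables are independent. Their means are minimized simultaneously by taking each $a_i$ to be the posterior mean. The Bayes risk is therefore $F_s(r)=\mathbb P(\mathrm{Bin}(k,r)>s)$, where $r$ is the risk for one coordinate. Hence
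$$\delta(\mathcal A^k,\mathcal B^k)\ge F_s(r_{\mathcal B}+\tau)-F_s(r_{\mathcal B})=k\int_{r_{\mathcal B}}^{r_{\mathcal B}+\tau}\mathbb P(\mathrm{Bin}(k-1,r)=s)\,dr .$$
Sum over the at most $5\sqrt k$ integers $s$ with $|s-(k-1)r_{\mathcal B}|\le2\sqrt k$. By Chebyshev's inequality, the right sides add up to at least $\frac34k\tau$. ∎

### 6.2. Many small perturbations

**Proposition 2.** *All four deficiencies in Theorem 1 are at least $c(1\wedge\rho_1)$.*

*Proof.* Let $N_0$ be a large constant. If $N<N_0$, increase $m$ until $N=N_0$. This restricts the parameter set, keeps $m\le K/2$ when $\varepsilon_0$ is small, and leaves $\rho_1\ge N_0^{-1/2}$. We may thus assume $N\ge N_0$.

Fix a smooth $\varphi\ge0$, supported in $(0,1)$, with $\int\varphi^2=1$. For a constant $\mu\ge1$ put
$$\ell=\mu b,\qquad\eta=(nm\ell)^{-1/2}\sup\varphi,\qquad k=\lfloor\ell^{-1}\wedge\eta^{-2}\rfloor,$$
and define
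$$f_\theta(x)=m+\frac m{\sqrt{nm\ell}}\sum_{i=1}^k\theta_i\,\varphi(x/\ell-i+1),\qquad\theta\in\{0,1\}^k.$$
The coefficient of the sum equals $\mu^{-\beta-1/2}\ell^\beta$. Hence $f_\theta\in\mathcal F$ if $\mu$ is large. For small $\varepsilon_0$ and large $N_0$ we have $k\ge1$.

On this parameter set, each of $\mathcal E_1,\mathcal E_2,\mathcal E_3$ is a product of $k$ identical binary experiments. Lemma 7 applies to each factor, with $\kappa\asymp\eta$. If $N_0$ is large, the risk difference is at least $c\eta$. By Lemma 8, every deficiency between two distinct ones among these three restricted experiments is at least $c\sqrt k\,\eta$.

On the other hand,
$$\Lambda_{f_\theta}((-\infty,1))\le\frac{Ck\eta^2}{nm\ell}\le Ck\eta^4\le C\eta^2\le1 .$$
Lemma 1 with $y_0=-\infty$ gives $\|P_{f_\theta}-\bar P_{f_\theta}\|\le C\sqrt k\,\eta^2$. For large $N_0$, replacing $\mathcal E_3$ by $\mathcal E_0$ therefore preserves the lower bound $c\sqrt k\,\eta$. Finally, $\sqrt k\,\eta\ge c(1\wedge\rho_1)$. ∎

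### 6.3. One bottleneck

For the next construction, the bound of Proposition 1 is at least of the order of the effect we want to detect. We instead compare Hellinger transforms, which agree to higher order.

**Proposition 3.** *All four deficiencies in Theorem 1 are at least $c(1\wedge\rho_2)$.*

*Proof.* As before, by increasing $m$ we may assume that $\rho_2$ is below a small constant. Put
$$g(x)=m+c_2\frac{(x-1/2)^2}{1+(x-1/2)^2},\qquad f=g+\vartheta,\qquad\vartheta^{-2}=n\int_0^1\frac1g .$$
If the constant $c_2$ is small, then $f,g\in\mathcal F$.

Let $h=\vartheta/g$, so that $n\int_0^1gh^2=1$. Since $\int_0^1g^{-1}\asymp m^{-1/2}$ and $\int_0^1g^{-2}\asymp m^{-3/2}$, the quantities in Lemma 7 satisfy
$$\eta=\vartheta/m\asymp\rho_2,\qquad\kappa\asymp\rho_2 .$$
Let $\mathcal H_0$ be the Hellinger transform of $(P_f,P_g)$. We claim that
$$|\mathcal H_0(z)-\mathcal H_3(z)|\le\tfrac12|z|^2\eta^2.\tag{6.3}$$

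Work under $P_{g+\vartheta/2}$, with driving Brownian motion $W$. Girsanov's formula gives
$$\mathcal H_0(z)=\mathbb E\,\Gamma_{T_1},\qquad\Gamma_t=\exp\big(iu\sqrt n\,\vartheta W_t-n\vartheta^2t/8\big).$$
Define
$$w=g\,\omega_3(\vartheta/g)=g+z\vartheta-\sqrt{zf^2+(1-z)g^2},\qquad\phi(x)=\exp\Big(n\int_x^1w\Big).$$
Then $\phi(1)=1$ and $\phi(0)=\mathcal H_3(z)$. The real part of the square root is at least $\sqrt{(f^2+g^2)/2}\ge g+\vartheta/2$. Hence $\operatorname{Re}w\le0$ and $|\phi|\le1$ on $(-\infty,1]$.

The function $w$ solves $w^2-2(g+z\vartheta)w=|z|^2\vartheta^2$. By Itô's formula, the drift of $\Gamma_t\phi(Y_t)$ is therefore
$$\Gamma_t\Big(\frac{\phi''}{2n}+(g+z\vartheta)\phi'-\frac n2|z|^2\vartheta^2\phi\Big)(Y_t)=-\tfrac12\Gamma_t\,(w'\phi)(Y_t).$$
The martingale part has a bounded integrand, and $\mathbb ET_1<\infty$, so its mean at $T_1$ is zero. By (4.2), the expected occupation density of $Y$ is at most $1/m$. Thus
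$$|\mathcal H_0(z)-\mathcal H_3(z)|\le\frac1{2m}\int_{-\infty}^1|w'|.$$

By (6.2),
$$|w'|=|g'|\,|\omega_3(h)-h\omega_3'(h)|\le\tfrac12|z|^2\vartheta^2|g'|/g^2 .$$
Since $g$ has two monotone pieces and $g\ge m$, we get $\int|w'|\le|z|^2\vartheta^2/m$. This proves (6.3).

By (6.1) and (6.3), the Bayes risks in $\mathcal E_0$ and $\mathcal E_3$ differ by $O(\eta^2)$. Lemma 7 now bounds each of the four deficiencies below by $c\kappa-C\eta^2\ge c\rho_2$. ∎

Propositions 2 and 3 complete the proof of Theorem 1.

## 7. Sufficiency of the crossing times

**Proof of Theorem 2(i).** The process $(T_a)$ is sufficient for $(\bar P_f)$. Applying the corresponding kernel under $P_f$ gives $\delta(\mathcal R,\mathcal E_0)\le2\sup_f\|P_f-\bar P_f\|\le C\sigma$.

Let $f_k$ be the step function equal to $f((i-1)/k)$ on the $i$th grid interval. By (3.1), the grid crossing times are sufficient for $(\bar P_{f_k})$. By (3.5), $\|\bar P_f-\bar P_{f_k}\|\le C\sqrt{n/m}\,k^{-\alpha}$. The second bound follows in the same way. ∎

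**Proof of Theorem 2(ii).** Part (i) proves that the conditions are sufficient. In the proof of necessity, constants may depend on the subsequence considered.

*Necessity of $\sigma\to0$.* Suppose $\sigma$ is bounded below along a subsequence. Put
$$R=\lceil nm\vee n^{1/3}\rceil,\qquad m'=R/n .$$
Then $R\to\infty$ and $m\le m'\le K$ eventually. The value $\sigma'$ of $\sigma$ at $m'$ is still bounded below.

Let $\phi(x)=1-\cos2\pi x$, and consider the drifts $f_\eta(x)=m'(1+\eta\phi(Rx))$ for $\eta=0$ and $\eta=c_3/\sqrt R$. Their Hölder constants are at most $Cc_3/\sigma'$. They therefore belong to $\mathcal F$ if $c_3>0$ is small.

The rescaled process $RY_{t/(Rm')}$ has unit noise and drift $1+\eta\phi$, and it is observed until level $R$. Cut it at the hitting times of the integers and recentre each segment. By periodicity and the strong Markov property, this gives $R$ i.i.d. segments. Each has the law $\Pi_\eta$ of that diffusion run from 0 to 1. Observing $\mathcal R$ amounts to observing the running maximum of each segment.

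Under $\Pi_0$, the time $T_1$ has exponential moments of small order. Girsanov's formula therefore gives, in $L^2(\Pi_0)$,
$$\frac{d\Pi_\eta}{d\Pi_0}=1+\eta\,\Xi+o(\eta),\qquad\Xi=\int_0^{T_1}\phi(Y)\,dW=1-\int_0^{T_1}\psi(Y)\,dt,\qquad\psi=\phi+\tfrac12\phi' .$$
The density of the running maximum has the same expansion, with $\Xi$ replaced by $\mathbb E[\Xi\mid Y^*]$. Both families are thus differentiable in quadratic mean at zero. Their Fisher informations are $\mathcal I=\mathbb E\,\Xi^2$ and $\mathcal I'=\mathbb E(\mathbb E[\Xi\mid Y^*])^2$.

We claim that $\mathcal I'<\mathcal I$. The event $\{T_1>2,\ \max_{[1,2]}Y<Y_1^*\}$ has positive probability. Condition on this event and on the path outside the time interval $(1,2)$. The running maximum is then fixed. On $[1,2]$ the path is a Brownian bridge conditioned to stay below $Y_1^*$.

Since $\psi$ is periodic and nonconstant, the continuous functional $\int_1^2\psi(Y)\,dt$ is not constant on the support of this conditional law. So $\Xi$ is not a function of $Y^*$, which proves the claim.

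By local asymptotic normality (van der Vaart (1998), Theorem 7.2), the total variation distance between the two hypotheses converges to $2\Phi(c_3\sqrt{\mathcal I}/2)-1$ in $\mathcal E_0$. Here $\Phi$ is the standard normal distribution function. In $\mathcal R$ it converges to the smaller number $2\Phi(c_3\sqrt{\mathcal I'}/2)-1$. By (2.2), $\delta(\mathcal R,\mathcal E_0)$ does not tend to zero. Neither does $\delta(\mathcal R_k,\mathcal E_0)$, which is at least as large.

*Necessity of the mesh condition.* Suppose $\sigma\to0$, so that $nm\to\infty$, and suppose $\varepsilon\sqrt m\,k^\beta$ is bounded along a subsequence. With $\varphi$ as in Section 6.2, put
$$f=m+c_4\varepsilon\sqrt m\sum_{i=0}^{k-1}\varphi(2kx-2i),\qquad g=m+c_4\varepsilon\sqrt m\sum_{i=0}^{k-1}\varphi(2kx-2i-1).$$
Both belong to $\mathcal F$ if $c_4>0$ is small. We have $n\int_0^1(\sqrt f-\sqrt g)^2\asymp c_4^2$, so (3.5) bounds $\|\bar P_f-\bar P_g\|$ away from zero.

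On each grid interval, $f$ and $g$ are rearrangements of one another. By (3.2), the grid crossing times have the same law under $\bar P_f$ and $\bar P_g$. Proposition 1 and (2.2) now show that $\delta(\mathcal R_k,\mathcal E_0)$ stays bounded away from zero. ∎
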